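# How many scenarios does a Monte Carlo bound for a stochastic program need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under any unbiased sampling scheme, the expected value of a sampled stochastic program is a lower bound on the true value $z^*$. We ask how many scenarios a well-chosen scheme needs. Consider a convex program on a compact $d$-dimensional set, with continuous, integrable costs and a finite wait-and-see value. We show that some importance-sampling distribution closes all but a fraction $9\sqrt{(d+1)\ln(2d+2)/n}$ of the gap between the wait-and-see value and $z^*$ with $n$ scenarios. No variance or Lipschitz constant enters, and the order is best possible. For integer programs, $d+1$ is multiplied by the number of leaves in a Lagrangian branch-and-bound proof.

We then give an adaptive batch-means procedure for programs with bounded regret that are convex on each of $K$ convex pieces of dimension at most $d$. On every such program it matches the best unbiased $k$-scenario scheme, to within any fixed fraction of a candidate solution's expected regret. Up to logarithmic factors, it solves $k$ problems with an expected $k(1+d+\ln K)$ scenarios each. The magnitude of rare costs enters these counts only logarithmically, though it enters the number of cost evaluations about linearly. The procedure yields finite-sample confidence intervals on the optimality gap.

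*Keywords:* Stochastic programming; Monte Carlo bounds; Importance sampling; Confidence intervals; Variance reduction

## 1. Introduction

This paper studies how large a sampled stochastic program must be to give a tight lower bound, when the sampling scheme is ours to choose. The problem and its usual approximation are

$$\mathrm{SP}:\quad z^*=\min_{x\in X}Ef(x,\xi),\qquad\qquad \mathrm{SP}_n:\quad z_n^*=\min_{x\in X}\frac1n\sum_{i=1}^nf(x,\xi^i),$$

where the $\xi^i$ are i.i.d. from the law $P$ of the random vector $\xi$. Mak, Morton and Wood [22] proved that $Ez_n^*\le Ez_{n+1}^*\le z^*$. They used this to build confidence intervals on the optimality gap $Ef(\hat x,\xi)-z^*$ of a candidate $\hat x$. They also noted that $n=1$ gives the wait-and-see bound, and that any unbiased sampling scheme gives a valid bound.

The expensive part of their method is solving $\mathrm{SP}_n$ for large enough $n$. Known sufficient sample sizes grow with a variance or Lipschitz parameter [11, 16, 20, 26], or with the ratio of second-stage to first-stage costs [6, 27]. For plain sampling this is unavoidable. Let $X=[0,1]$, and let the cost be $\lambda x$ with probability $1/\lambda$ and $1-x$ otherwise. Then $z^*=1-1/\lambda$, whereas $Ez_n^*\le n/\lambda$.

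Importance sampling has long been used against this difficulty [9, 13], and recent work attains optimal asymptotic variance in convex stochastic approximation [1]. A second remedy is to choose groups of scenarios carefully [2, 24, 25]. For a single nonnegative expectation the limit of such methods is classical, since one well-chosen observation suffices. We seek the corresponding limit for optimization, and a procedure that approaches it.

Throughout, $X\subset\mathbb R^m$ is compact, and $f$ is continuous in $x$ and integrable in $\xi$. We fix an integrable function $w$ with $w(\xi)\le f(x,\xi)$ for all $x$, and put

$$r(x,\xi)=f(x,\xi)-w(\xi)\ge0,\qquad V=\min_{x\in X}Er(x,\xi)=z^*-Ew(\xi).$$

We call $r$ the *regret*. If $w$ is the wait-and-see cost, $V$ is the expected value of perfect information. If costs are nonnegative we may instead take $w=0$, and then $V=z^*$.

A *$k$-scenario scheme* consists of random scenarios $\xi^1,\dots,\xi^k$ and weights $\omega^1,\dots,\omega^k\ge0$, with any joint law, such that

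$$E\sum_i\omega^i\varphi(\xi^i)=E\varphi(\xi)\quad\text{for all measurable }\varphi\ge0.$$

Its value is $Z=\min_{x\in X}\sum_i\omega^ir(x,\xi^i)$, and the bound of [22] reads $EZ\le V$. Let $V_k$ be the supremum of $EZ$ over all $k$-scenario schemes. The definition covers importance, stratified, antithetic and Latin hypercube sampling, and every partition of the scenarios into groups of size at most $k$.

Some of our results use one or both of the following assumptions.

**(A1)** $X$ is a union of $K$ compact convex pieces of dimension at most $d$, on each of which $f(\cdot,\xi)$ is convex.

**(A2)** $r\le R$ for a known constant $R$.

Assumption (A1) covers convex programs ($K=1$) and programs with finite $X$ and arbitrary recourse ($d=0$). It also covers linear recourse with $p$ binary and $d$ continuous first-stage variables ($K\le2^p$).

We prove three things.

1. If a lower bound $\theta$ on $V$ has a duality proof of size $h$, then an $h$-scenario scheme attains it. Also, i.i.d. importance sampling attains $(1-9\sqrt{h\ln(2h)/n})\,\theta$ (Theorem 1). For convex programs we may take $\theta=V$ and $h=d+1$.
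2. Under (A1) and (A2), one adaptive procedure comes close to $V_k$ on every instance (Theorem 2). It uses only i.i.d. draws from $P$, cost evaluations and small optimization problems. It is given no dual information.
3. The rate in the first result is optimal (Theorem 3). The factor $k\ln K$ in the batch size of the second is necessary, up to logarithms, for procedures that make polynomially many calls to a black-box solver (Theorem 4).

Section 2 develops the bounds. Section 3 gives the procedure and its confidence intervals. Section 4 treats worst-case instances, and Section 5 concludes with an extension to multi-stage linear programs.

## 2. Monte Carlo bounds

### 2.1. Certificates

A *certificate of value $\theta>0$* is a cover $X=X_1\cup\dots\cup X_L$ together with functions $\ell_l(x,\xi)$, affine in $x$ with integrable coefficients, such that

$$\ell_l(x,\xi)\le r(x,\xi)\quad\text{and}\quad E\ell_l(x,\xi)\ge\theta\qquad\text{for all }x\in X_l.$$

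Its *size* is $h=\sum_l(d_l+1)$, where $d_l$ is the dimension of the affine hull of $X_l$. There are three standard sources of certificates.

*Convexity.* Under (A1), let $x_l$ minimize $Er(\cdot,\xi)$ on the piece $X_l$. The subdifferential of a convex expectation is the expected subdifferential plus the normal cone of its domain ([26], Theorem 7.47, applied in the affine hull of $X_l$). So there are integrable subgradients $g_l(\xi)$ at $x_l$ with $Eg_l\cdot(x-x_l)\ge0$ on $X_l$. If $V>0$, the functions $r(x_l,\xi)+g_l(\xi)\cdot(x-x_l)$ form a certificate of value $V$ and size at most $K(d+1)$.

*Lagrangian relaxation.* For any program, non-anticipativity multipliers $g(\xi)$ with $Eg=0$ give the bound $Eb(\xi)$, where $b(\xi)=\min_{x\in X}[r(x,\xi)-g(\xi)\cdot x]$; see [5, 12]. The function $b+g\cdot x$ certifies this bound with size at most $m+1$.

*Branch and bound.* A tree that branches on $x$ and uses such a bound at each of its $L$ leaves, as in [5], gives a certificate of size at most $L(m+1)$.

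### 2.2. Lower bounds from few scenarios

**Theorem 1.** *Suppose SP has a certificate of value $\theta$ and size $h$.*

*(a) Some $h$-scenario scheme has $EZ\ge\theta$.*

*(b) There is a density $q>0$ with respect to $P$ with the following property. For every $n$, if $\xi^1,\dots,\xi^n$ are i.i.d. from $q\,dP$ and have weights $1/(nq(\xi^i))$, then*

$$EZ\ge\Big(1-9\sqrt{h\ln(2h)/n}\Big)\,\theta .$$

**Proof.** Replace $\ell_l$ by $\ell_l-E\ell_l+\theta$, which is still below $r$ on $X_l$. In coordinates on the affine hull of $X_l$ we now have $\ell_l=b_l(\xi)+g_l(\xi)\cdot x$, with $Eb_l=\theta$ and $Eg_l=0$.

(a) The vector $\psi=(g_1,\dots,g_L,b_2-b_1,\dots,b_L-b_1)$ has $h-1$ components and mean zero. A law satisfying $h-1$ moment equations is a mixture of laws that have at most $h$ atoms and satisfy the same equations [30]. (For finite support this just expresses a point of a polytope through its vertices.) Draw $Q$ from such a mixture for $P$, and use its atoms and masses as the scheme. For $x\in X_l$,

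$$\int r(x,\cdot)\,dQ\ge\int\ell_l(x,\cdot)\,dQ=\int b_1\,dQ.$$

Hence $EZ\ge Eb_1=\theta$.

(b) Regard $a_l=(b_l,g_l)$ as a random vector in the span of its support, which has dimension $h_l\le d_l+1$. Choose a linear map $T$ of this space that maximizes $|\det T|$ subject to $E|Ta_l|\le h_l$, and rename $Ta_l$ as $a_l$. Put $e_l=a_l/|a_l|$, with $e_l=0$ where $a_l=0$. The first-order condition for $T$ gives

$$E\big[|a_l|\,e_le_l^{\top}\big]=I,\qquad E|a_l|=h_l. \tag{1}$$

Each function $\ell_l(x,\cdot)$ still has the form $a_l\cdot y$. Define

$$q=\frac{1+\sum_l|a_l|}{1+\sum_lh_l},\qquad\text{so that}\qquad |a_l|/q\le H:=h+1.$$

Let $B_l=\{y:E|a_l\cdot y|\le1\}$ and

$$\Delta=\max_l\sup_{y\in B_l}\Big[\int(a_l\cdot y)^+dP-\frac1n\sum_i\frac{(a_l(\xi^i)\cdot y)^+}{q(\xi^i)}\Big]\ge0.$$

Fix $x\in X_l$, and write $\ell=\ell_l(x,\cdot)$ and $s=E\ell^+$. Since $E\ell=\theta>0$, we have $s\ge\theta$ and $E|\ell|\le2s$. Since $r\ge\ell^+$, the sampled objective at $x$ is at least $(s-2s\Delta)^+$. Therefore

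$$Z\ge(1-2\Delta)\,\theta. \tag{2}$$

Let $\sigma_i$ be independent random signs, and put $U_l=n^{-1}\sum_i\sigma_ia_l(\xi^i)/q(\xi^i)$. Symmetrization costs a factor 2. By the contraction principle ([18], Section 4.2), applying 1-Lipschitz maps to the terms of a sum with random signs does not increase its expected supremum. Thus

$$E\Delta\le2E\max_l\sup_{y\in B_l}U_l\cdot y. \tag{3}$$

Suppose $E|a_l\cdot y|=1$. By (1), $y=\int(a_l\cdot y)e_l\,dP$, so $|y|\le1$. Jensen's inequality for the probability measure $|a_l\cdot y|\,dP$ gives, for $t>0$,

$$e^{tU_l\cdot y}\le\int|a_l\cdot y|\,e^{t|U_l\cdot e_l|}\,dP\le2\int|a_l|\cosh(tU_l\cdot e_l)\,dP. \tag{4}$$

The right-hand side does not depend on $y$. For a fixed unit vector $v$, the variable $a_l(\xi^1)\cdot v/q(\xi^1)$ is bounded by $H$ in absolute value. By (1), its second moment is at most $H$. Since $\cosh z\le1+0.55z^2$ for $|z|\le1$,

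$$E\cosh(tU_l\cdot v)\le\exp(0.55\,t^2H/n)\qquad\text{for }t\le n/H.$$

Sum (4) over $l$, take expectations, and apply Jensen's inequality again:

$$E\max_l\sup_{y\in B_l}U_l\cdot y\le\frac{\ln(2h)}{t}+\frac{0.55\,tH}{n}.$$

If $n\ge H\ln(2h)$, take $t=\sqrt{n\ln(2h)/H}$. Then (3) and $H\le2h$ give

$$2E\Delta\le6.2\sqrt{H\ln(2h)/n}\le9\sqrt{h\ln(2h)/n}, \tag{5}$$

and (2) completes the proof. For smaller $n$ the asserted bound is negative. ∎

Part (a) is elementary. It is close in spirit to the small sufficient partitions of Song and Luedtke [28], which aggregate scenarios instead of sampling them. In part (b), the normalization (1) is due to Lewis [19]. The estimate (4) adapts Talagrand's argument for subspaces of $L_1$ [29]; see also [8], and [21] for positive parts.

Those papers approximate an objective uniformly in relative error, which is impossible with few terms for general convex costs [23]. A lower bound asks for less. We may replace the costs by affine minorants with positive mean, whose positive parts then carry at least half of their $L_1$ norm.

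### 2.3. What $k$ scenarios can prove

The number $V_k$ limits every argument that uses only the optimal values of $k$-scenario problems. To see this, let $P$ have finite support, and write $Z(\omega)$ for the value under a weight vector $\omega$. Let $B(\pi)$ be the supremum of $\sum_jZ(\omega_j)$ over decompositions of $\pi\ge0$ into nonnegative vectors with at most $k$ nonzero entries.

The function $B$ is concave and positively homogeneous, and $B(P)\le V_k$. A supergradient $y$ at $P$ satisfies $y\cdot P=B(P)$, and $y\cdot\omega\ge Z(\omega)$ for every such sparse $\omega$. Adding a decision with regret vector $y$ therefore changes no $k$-scenario value, yet it makes $V\le V_k$.

The next lemma reduces any scheme, however dependent its scenarios are, to a single function of $\xi$. We call this function a *cap*.

**Lemma 1.** *If a $k$-scenario scheme has $EZ=\theta$, there is a function $u\ge0$ with*

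$$Eu(\xi)\le k\theta\qquad\text{and}\qquad E\min\{r(x,\xi),u(\xi)\}\ge\theta\quad\text{for all }x\in X.$$

**Proof.** Let $\nu(A)$ count the indices $i$ with $\omega^i>0$ and $\xi^i\in A$. The measure $A\mapsto E[Z\nu(A)]$ has mass at most $k\theta$. By unbiasedness it vanishes on $P$-null sets, so it has a density $u$.

Fix $x$ and let $A=\{r(x,\cdot)>u\}$. Then

$$Z\le Z\nu(A)+\sum_{i:\,\xi^i\notin A}\omega^ir(x,\xi^i).$$

This is clear if $\nu(A)\ge1$, and follows from the definition of $Z$ if $\nu(A)=0$. Taking expectations gives $\theta\le\int_Au\,dP+\int_{A^c}r(x,\cdot)\,dP$. ∎

A cap resembles the sensitivities of Langberg and Schulman [17]. Sensitivities must dominate every cost function relative to its mean. A cap need only preserve the minimum.

## 3. Confidence interval construction and variance reduction

The schemes of Theorem 1 are built from a certificate, which we do not have in practice. This section learns a cap while running the batches. We assume (A1) and (A2), and take all optimal solutions to be measurably selected.

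### 3.1. Adaptive batches

The inputs are a candidate $\hat x$, a number $\Theta>0$ with $Er(\hat x,\xi)\le\Theta\le R$, an integer $k\ge1$, and $\varepsilon\in(0,1/6]$. Let $N$ be the least positive integer with

$$N\ge\frac{RD}{\varepsilon^2\Theta},\qquad\text{where } D=\ln K+2d\ln(N+1)+d+2.$$

Then $\tau=2R/N$ satisfies

$$\varepsilon^2\Theta/D\le\tau\le2\varepsilon^2\Theta/D. \tag{6}$$

Put $\mu=\varepsilon/k$, and choose a number of batches

$$M\ge(k/\varepsilon)\log_2(4R/\Theta). \tag{7}$$

Start with $u_1\equiv\Theta$, and for $j=1,\dots,M$ do the following.

1. **Screen.** Draw $\xi^1,\dots,\xi^N$ i.i.d. from $P$. Keep each one independently with probability $u_j(\xi^i)/(2R)$. Let $n_j$ be the number kept.

2. **Solve.** Compute
$$Z_j=\min_{x\in X}\ \tau\sum_{i\text{ kept}}\frac{r(x,\xi^i)}{u_j(\xi^i)},$$
an optimal solution $x^\circ$, and a piece $C$ containing it. Record $Y_j=\min\{Z_j,\Theta\}$.

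3. **Stabilize.** For each kept $i$ with $r(x^\circ,\xi^i)\le u_j(\xi^i)$, round the ratio $r(x^\circ,\xi^i)/u_j(\xi^i)$ up to a multiple $t_i$ of $1/N$. Let $x'$ be the point of least Euclidean norm in $C$ with $r(x',\xi^i)\le t_iu_j(\xi^i)$ for all these $i$.

4. **Update.** If $Z_j<\Theta$, set $x_j=x'$ and $I_j(\xi)=\mathbf 1\{r(x_j,\xi)>u_j(\xi)\}$. Otherwise set $x_j=\hat x$ and $I_j\equiv0$. In both cases set
$$u_{j+1}=2^{\,I_j-\mu}\,u_j.$$

The output is $\bar Y=M^{-1}\sum_jY_j$.

A cap grows only where it is below $R$, so $0<u_j\le2R$ and Step 1 is well defined. Step 3 is a convex problem on the kept scenarios, and is vacuous when $d=0$.

The value $u_j(\xi)$ is computed on demand from $x_1,\dots,x_{j-1}$. A full run therefore takes $O(NM^2)$ evaluations of $f$ and $O(NM)$ evaluations of $w$. The procedure trades more evaluations for smaller optimization problems, and is aimed at the case where $R/\Theta$ is large compared with $k$.

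**Theorem 2.** *Under (A1) and (A2), with the inputs above,*

$$V_k-4\varepsilon\Theta\le E\bar Y\le V .$$

*Every batch satisfies $En_j\le3kD/\varepsilon^3$, and*

$$\frac1M\sum_jEn_j\le\frac{3kD}{\varepsilon^2}\Big(4+\frac{V-V_k}{\varepsilon\Theta}\Big).$$

For the proof, define $c_j=\min\{r(x_j,\cdot),u_j\}$ if $Z_j<\Theta$, and $c_j=r(\hat x,\cdot)$ otherwise. Let $\Phi_j=\int c_j\,dP$. We first show that a batch cannot greatly understate this capped regret.

**Lemma 2.** $(1-\varepsilon)E\Phi_j\le EY_j+\varepsilon\Theta$.

**Proof.** Condition on the earlier batches. Put

$$\Phi(x)=\int\min\{r(x,\cdot),u_j\}\,dP,\qquad W_i(x)=\mathbf 1\{i\text{ kept}\}\min\Big\{\frac{r(x,\xi^i)}{u_j(\xi^i)},1\Big\}.$$

For fixed $x$, the $W_i(x)$ are i.i.d. in $[0,1]$ with mean $\Phi(x)/(N\tau)$. Step 3 ensures that

$$\sum_iW_i(x')\le Z_j/\tau+1. \tag{8}$$

Consider the convex subsets of $C$ defined by the individual constraints of Step 3, together with $\{x\in C:|x|<|x'|\}$. They have no common point. By Helly's theorem, at most $d+1$ of them already have no common point. The last set must be among these, because the others all contain $x^\circ$. So $x'$ is the least-norm point of $C$ under at most $d$ of the constraints.

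Call a *description* a choice of a piece, a set $S$ of at most $d$ indices, and a level in $\{0,1/N,\dots,1\}$ for each index in $S$. There are at most $K(N+1)^{2d}$ descriptions. Each description $\kappa$ determines a least-norm point $x_\kappa$, which depends only on the draws indexed by $S$. (Set $x_\kappa=\hat x$ if its constraints are infeasible.) We have just shown that $x'$ is one of these points.

Let $\lambda=2\varepsilon$. For $W\in[0,1]$ we have $e^{-\lambda W}\le1-\lambda(1-\varepsilon)W$. Conditioning on the draws indexed by $S$ therefore gives

$$E\exp\Big(\lambda\sum_{i\notin S}\Big[(1-\varepsilon)\frac{\Phi(x_\kappa)}{N\tau}-W_i(x_\kappa)\Big]\Big)\le1.$$

Put $A=(1-\varepsilon)\Phi(x')-Z_j$. Sum over descriptions, and use (8), $|S|\le d$ and $\Phi\le N\tau$. This yields

$$Ee^{\lambda A/\tau}\le K(N+1)^{2d}e^{d+1}=e^{D-1}.$$

Hence $Ee^{\lambda A^+/\tau}\le1+e^{D-1}\le e^D$. By Jensen's inequality and (6), $EA^+\le\tau D/\lambda\le\varepsilon\Theta$.

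If $Z_j<\Theta$, then $(1-\varepsilon)\Phi_j-Y_j=A$. Otherwise $\Phi_j\le\Theta=Y_j$. In both cases $(1-\varepsilon)\Phi_j-Y_j\le A^+$. ∎

**Proof of Theorem 2.** Given the earlier batches, Steps 1 and 2 define an unbiased scheme. Hence

$$E[Y_j\mid\text{earlier batches}]\le V, \tag{9}$$

and $E\bar Y\le V$.

Take any $k$-scenario scheme, with $EZ=\theta\le V\le\Theta$, and let $u$ be its cap from Lemma 1. By (A2) we may assume $u\le R$. We claim that

$$\int(u-u_j)I_j\,dP\ge\theta-\Phi_j. \tag{10}$$

If $Z_j\ge\Theta$, the left side is zero and $\Phi_j\ge V\ge\theta$. Otherwise, checking the cases $I_j=0$ and $I_j=1$ shows that

$$\min\{r(x_j,\cdot),u\}-\min\{r(x_j,\cdot),u_j\}\le(u-u_j)I_j ,$$

and (10) follows by integration.

Define the potential

$$\Psi_j=\int\big[u_j-u\log_2(u_j/\Theta)\big]\,dP .$$

Using $1-2^{-\mu}\ge\mu/2$, the bound $\mu\int u\,dP\le\varepsilon\Theta$, and (10), we obtain

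$$\begin{aligned}\Psi_j-\Psi_{j+1}&=\int\big[(1-2^{-\mu})u_j-2^{-\mu}u_jI_j+uI_j-\mu u\big]\,dP\\&\ge\frac\mu2\int u_j\,dP+\theta-\Phi_j-\varepsilon\Theta .\end{aligned}$$

Now $\Psi_1=\Theta$ and $\Psi_{M+1}\ge-k\Theta\log_2(2R/\Theta)$. By (7), $\Psi_1-\Psi_{M+1}\le M\varepsilon\Theta$. Write $\bar u$ and $\bar\Phi$ for the averages of $\int u_j\,dP$ and $\Phi_j$ over the batches. Summing over $j$ gives

$$\frac{\varepsilon}{2k}\bar u+\theta\le\bar\Phi+2\varepsilon\Theta .$$

Multiply by $1-\varepsilon\ge5/6$, take expectations, and apply Lemma 2:

$$\frac{\varepsilon}{3k}E\bar u+\theta\le E\bar Y+4\varepsilon\Theta. \tag{11}$$

Taking the supremum over schemes replaces $\theta$ by $V_k$, which proves the lower bound on $E\bar Y$. Since $En_j=\tau^{-1}E\int u_j\,dP$, the bound on the average batch size follows from (6), (9) and (11).

Finally, $\int u_jI_j\,dP\le\Phi_j$, and Lemma 2 gives $E\Phi_j\le1.4\,\Theta$. Thus

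$$E\int u_{j+1}\,dP\le(1-\mu/2)\,E\int u_j\,dP+1.4\,\Theta.$$

By induction $E\int u_j\,dP\le3\Theta/\mu$, and (6) gives $En_j\le3kD/\varepsilon^3$. ∎

Theorems 1 and 2 combine as follows.

- With $k=m+1$, the procedure comes within $4\varepsilon\Theta$ of the best Lagrangian bound, without computing a multiplier.
- With $k=L(m+1)$, it does the same for every Lagrangian branch-and-bound proof with $L$ leaves.
- For a convex program and $k=d+1$, it comes within $4\varepsilon\Theta$ of $V$, and the average batch has at most $12(d+1)D/\varepsilon^2$ scenarios in expectation.

Doubling the weight of violated constraints is Clarkson's device for linear and integer programs [7]; see also [3]. An expectation has no violated constraints, and Lemma 1 supplies the substitute. The counting in Lemma 2 is a sample-compression argument [10], with Helly's theorem used as in [4].

### 3.2. Confidence intervals and candidate solutions

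The batches are dependent, but (9) is enough for a finite-sample interval.

**Corollary 1.** *In the setting of Theorem 2, fix $s>0$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$, the optimality gap of $\hat x$ lies in*

$$\Big[0,\ (1+s)\Big(\Theta-\bar Y+\frac{\Theta\ln(1/\alpha)}{sM}\Big)\Big].$$

**Proof.** Let $\gamma=1-V/\Theta$, so that the gap is at most $\gamma\Theta$. The variables $G_j=1-Y_j/\Theta$ lie in $[0,1]$ and have conditional means at least $\gamma$. By convexity, the conditional mean of $e^{-sG_j}$ is at most $\exp(-(1-e^{-s})\gamma)$. Markov's inequality for the product shows that, with probability at least $1-\alpha$,

$$M(1-e^{-s})\gamma\le s\sum_jG_j+\ln(1/\alpha).$$

Now use $1-e^{-s}\ge s/(1+s)$. ∎

Suppose $\Theta=Er(\hat x,\xi)$, $s=1$ and $M\ge\ln(1/\alpha)/\varepsilon$. Then the expected width is at most twice the true gap plus $2(V-V_k)+10\varepsilon\Theta$. If $\Theta$ is instead an upper confidence limit from a separate sample, the two error probabilities add.

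Mak, Morton and Wood also average their batch solutions to obtain a candidate. A robust form of that average is provably good here.

**Corollary 2.** *In the setting of Theorem 2, let $K=1$ and $k\ge d+1$. There is a convex combination $\bar x$ of $x_1,\dots,x_M$, determined by these points without further sampling, whose expected optimality gap is at most $7\varepsilon\Theta$.*

**Proof.** For $S\subset\{1,\dots,M\}$ with $|S|\le2\mu M$, let $C_S$ be the set of convex combinations of $\{x_j:j\notin S\}$ with all coefficients at most $1/((1-2\varepsilon)M)$. Any $d+1$ of these convex sets share a point, namely the plain average over the indices that none of them excludes. By Helly's theorem, some point $\bar x$ lies in all of them.

Since $u_{M+1}\le2R$, every $\xi$ satisfies

$$\sum_jI_j(\xi)\le\mu M+\log_2(2R/\Theta)\le2\mu M.$$

Take $S=\{j:I_j(\xi)=1\}$. For $j\notin S$ we have $r(x_j,\xi)=c_j(\xi)$, so convexity gives

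$$r(\bar x,\xi)\le\frac{1}{(1-2\varepsilon)M}\sum_jc_j(\xi).$$

By Lemma 2 and (9), the expected regret of $\bar x$ is at most

$$\frac{V+\varepsilon\Theta}{(1-\varepsilon)(1-2\varepsilon)}\le V+7\varepsilon\Theta.\qquad∎$$

We do not claim that $\bar x$ can be computed in polynomial time.

## 4. Worst-case results

This section tests the preceding bounds on two families of problems.

The first family has linear recourse. Let $x=(b,y)$, where $b\in\{0,1\}^p$ and $y$ is a probability vector with $d+1$ components. There are $h=2^p(d+1)\ge2$ equally likely scenarios $(v,i)$, with $v\in\{0,1\}^p$, $0\le i\le d$, and

$$f(x,(v,i))=\max\{0,\ y_i-\|b-v\|_1\}.$$

The wait-and-see cost is $w=0$, and $V=1/h$ has a certificate of size $h$. For $p=0$ the program is convex.

**Theorem 3.** *For this program, $V_{h-1}=0$. There is an absolute constant $c>0$ such that i.i.d. importance sampling, with any positive density and any $n$, has*

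$$EZ\le\Big(1-c\min\big\{1,\sqrt{h\ln h/n}\big\}\Big)V .$$

**Proof.** For any weights, $Z$ is the least total weight placed on a scenario. This proves the first claim.

If scenario $s$ is drawn with probability $\pi_s$ and appears $N_s$ times, then

$$Z/V=\min_s\frac{N_s}{n\pi_s}\le1.$$

Klein and Young [15] show that a binomial variable $N'$ with parameters $n$ and $\pi\le1/2$ satisfies

$$\Pr\{N'\le(1-\delta)n\pi\}\ge e^{-9\delta^2n\pi}\qquad\text{if }0<\delta\le1/2\text{ and }\delta^2n\pi\ge3.$$

If $\delta^2n\pi<3$, this probability is at least $e^{-27}$. Indeed, for $n\pi\ge12$ we may increase $\delta$ to $\sqrt{3/(n\pi)}$, and for $n\pi<12$ we have $\Pr\{N'=0\}\ge4^{-12}$.

Take $\delta=\min\{1/2,\sqrt{h\ln h/(18n)}\}$. The $\lfloor h/2\rfloor\ge h/3$ least likely scenarios have $\pi_s\le\min\{1/2,2/h\}$. Each of them therefore has $N_s\le(1-\delta)n\pi_s$ with probability at least $e^{-27}/h$.

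Multinomial counts are negatively associated [14]. So the probability that none of these events occurs is at most the product of the individual probabilities of not occurring, and hence at most $\exp(-e^{-27}/3)$. Thus $E(1-Z/V)$ is at least a constant multiple of $\delta$. ∎

The second family concerns the factor $k\ln K$ in Theorem 2. Consider a procedure that knows the scenarios and the candidate's costs, but learns about other decisions only through a solver. Each call puts weights on at most $n$ scenarios, and returns the full cost vector of an optimal solution.

**Theorem 4.** *Let $k\ge2$ and $1\le b\le n$, and put $\Theta=1/(2n+1)$. There is a family of programs, with solvers, having costs in $\{0,1\}$, $w=0$, and at most $K=2(2n)^b$ decisions, with the following properties.*

*In one program the candidate has optimality gap $\Theta$. In all the others it is optimal and $V_k=V=\Theta$. A randomized procedure that tells the two cases apart with error probability at most $1/3$, using at most $M$ calls, must have*

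$$n\ \ge\ \frac{(k-1)\ln(K/2)}{2\ln(2n)\ln(3M)} .$$

**Proof.** The scenarios $0,1,\dots,2n$ are equally likely. The candidate costs 1 in scenario 0 and nothing elsewhere. Each $b$-element set $A\subset\{1,\dots,2n\}$ defines a decision that costs 1 on $A$ and nothing elsewhere.

The first program contains all these decisions, and one more that always costs zero. Its solver returns the lexicographically first $A$ that avoids the queried scenarios. Such an $A$ exists because $b\le n$.

For each nonempty $B\subset\{1,\dots,2n\}$ with $|B|\le k-1$, another program contains only the candidate and the sets $A$ that meet $B$. Here $V=\Theta$. Every decision pays at least 1 in total on the group $B\cup\{0\}$. The partition into this group and singletons therefore gives $V_k=\Theta$. The solver answers as in the first program whenever that answer meets $B$.

Form $B$ from $k-1$ independent uniform draws, and run the procedure on both programs with the same randomness. The run on the first program is independent of $B$. The two runs agree unless one of its answers misses $B$, which has probability at most

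$$M\Big(1-\frac b{2n}\Big)^{k-1}\le Me^{-b(k-1)/(2n)}.$$

This must be at least $1/3$. Substituting $b=\ln(K/2)/\ln(2n)$ gives the claim. ∎

## 5. Conclusions and extensions

With a well-chosen sampling scheme, the number of scenarios needed for a tight Monte Carlo bound is controlled by the size of a duality proof, whatever the variability of the costs. Under (A1) and (A2), a reweighted batch-means procedure approaches the best bound that any $k$-scenario scheme can give.

Theorem 1(b) extends to the multi-stage setting raised in [22]. Consider a $T$-stage linear program on a finite scenario tree. Node $v$ receives a state $x$, passes a state $y\in\mathbb R^d$ to its children, and pays a polyhedral convex cost $c_v(x,y)\in[0,\infty]$. Infinite values encode constraints, and the root's state is fixed. In a sampled tree, each non-terminal node independently draws $n$ i.i.d. children by importance sampling.

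**Theorem 5.** *If this program has finite value $z^*$, there are importance-sampling densities at the nodes for which the value $\hat z$ of the sampled tree satisfies*

$$\big(1-(T-1)\eta\big)z^*\le E\hat z\le z^*,\qquad \eta=9\sqrt{(d+1)\ln(2d+2)/n}.$$

**Proof.** The upper bound follows by evaluating an optimal policy on the sampled tree.

For the lower bound, dualize the constraints that pass states from parents to children. Linear programming duality gives affine functions $\ell_v$ with $\ell_{\rm root}\equiv z^*$ and

$$\ell_v(x)\le c_v(x,y)+\bar\ell_v(y)\quad\text{for all }x,y.$$

Here $\bar\ell_v$ is the conditional mean of the children's functions, and is zero at leaves. Since $c_v\ge0$, we also have $\ell_v^+(x)\le c_v(x,y)+\bar\ell_v^{\,+}(y)$.

We show by backward induction that the sampled cost-to-go at a stage-$t$ node $v$ is at least $\rho_v\ell_v^+$. The factor $\rho_v\in[0,1]$ depends only on the sampled subtree, and $E\rho_v\ge1-(T-t)\eta$. At leaves take $\rho_v=1$.

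At any other node, scale the children's factors down so that each has the same conditional mean $\bar\rho=(1-(T-t-1)\eta)^+$. Apply the construction of Theorem 1(b), with $L=1$, to the coefficient vectors of the children's functions. In the definition of $\Delta$, multiply the integral by $\bar\rho$ and the $i$th sampled term by the $i$th child's factor $\rho_i$. The maps $z\mapsto\rho_iz^+$ are 1-Lipschitz, so (3)–(5) still hold and $2E\Delta\le\eta$.

The argument for (2) applies at every $y$ with $\bar\ell_v(y)>0$. It shows that the sampled continuation cost is at least $\rho_v\bar\ell_v^{\,+}(y)$, where $\rho_v=(\bar\rho-2\Delta)^+$. At other $y$ this holds because costs are nonnegative. Since $\rho_v\le1$, the sampled cost-to-go at $v$ is at least $\rho_v\ell_v^+$. Also $E\rho_v\ge\bar\rho-\eta$, which completes the induction. ∎

Several questions remain. For convex programs the adaptive procedure uses about $d^2$ scenarios per batch, while Theorem 1 shows that about $d\ln d$ suffice. We do not know whether a procedure of the same kind can close this gap. The densities in Theorem 5 depend on an optimal dual solution, and we have no adaptive counterpart for them. Finally, our constants are conservative, and the procedure has not been tested computationally.

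## References

[1] L. Aolaritei, B.P.G. Van Parys, H. Lam, M.I. Jordan, Stochastic optimization with optimal importance sampling, arXiv:2504.03560, 2025.

[2] J.R. Birge, The value of the stochastic solution in stochastic linear programs with fixed recourse, Math. Programming 24 (1982) 314–325.

[3] H. Brönnimann, M.T. Goodrich, Almost optimal set covers in finite VC-dimension, Discrete Comput. Geom. 14 (1995) 463–479.

[4] G. Calafiore, M.C. Campi, Uncertain convex programs: randomized solutions and confidence levels, Math. Programming 102 (2005) 25–46.

[5] C.C. Carøe, R. Schultz, Dual decomposition in stochastic integer programming, Oper. Res. Lett. 24 (1999) 37–45.

[6] M. Charikar, C. Chekuri, M. Pál, Sampling bounds for stochastic optimization, Proc. APPROX–RANDOM, 2005.

[7] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

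[8] M.B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, Proc. STOC, 2015.

[9] G.B. Dantzig, P.W. Glynn, Parallel processors for planning under uncertainty, Ann. Oper. Res. 22 (1990) 1–21.

[10] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Machine Learning 21 (1995) 269–304.

[11] V. Guigues, A. Juditsky, A. Nemirovski, Non-asymptotic confidence bounds for the optimal value of a stochastic program, Optim. Methods Softw. 32 (2017) 1033–1058.

[12] J.L. Higle, S. Sen, Duality and statistical tests of optimality for two stage stochastic programs, Math. Programming 75 (1996) 257–275.

[13] G. Infanger, Monte Carlo (importance) sampling within a Benders decomposition algorithm for stochastic linear programs, Ann. Oper. Res. 39 (1992) 69–95.

[14] K. Joag-Dev, F. Proschan, Negative association of random variables with applications, Ann. Statist. 11 (1983) 286–295.

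[15] P. Klein, N.E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, SIAM J. Comput. 44 (2015) 1154–1172.

[16] A.J. Kleywegt, A. Shapiro, T. Homem-de-Mello, The sample average approximation method for stochastic discrete optimization, SIAM J. Optim. 12 (2002) 479–502.

[17] M. Langberg, L.J. Schulman, Universal ε-approximators for integrals, Proc. SODA, 2010.

[18] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[19] D.R. Lewis, Finite dimensional subspaces of $L_p$, Studia Math. 63 (1978) 207–212.

[20] H. Liu, J. Tong, Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming, arXiv:2401.00664, 2024.

[21] T. Mai, C. Musco, A. Rao, Coresets for classification – simplified and strengthened, Proc. NeurIPS, 2021.

[22] W.-K. Mak, D.P. Morton, R.K. Wood, Monte Carlo bounding techniques for determining solution quality in stochastic programs, Oper. Res. Lett. 24 (1999) 47–56.

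[23] A. Munteanu, C. Schwiegelshohn, C. Sohler, D.P. Woodruff, On coresets for logistic regression, Proc. NeurIPS, 2018.

[24] K. Ryan, S. Ahmed, S.S. Dey, D. Rajan, A. Musselman, J.-P. Watson, Optimization-driven scenario grouping, INFORMS J. Comput. 32 (2020) 805–821.

[25] B. Sandıkçı, N. Kong, A.J. Schaefer, A hierarchy of bounds for stochastic mixed-integer programs, Math. Programming 138 (2013) 253–272.

[26] A. Shapiro, D. Dentcheva, A. Ruszczyński, Lectures on Stochastic Programming: Modeling and Theory, SIAM, Philadelphia, 2009.

[27] D.B. Shmoys, C. Swamy, An approximation scheme for stochastic linear programming and its application to stochastic integer programs, J. ACM 53 (2006) 978–1012.

[28] Y. Song, J. Luedtke, An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse, SIAM J. Optim. 25 (2015) 1344–1367.

[29] M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, Proc. Amer. Math. Soc. 108 (1990) 363–369.

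[30] G. Winkler, Extreme points of moment sets, Math. Oper. Res. 13 (1988) 581–587.
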